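\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\renewcommand{\tilde}{\widetilde}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sparse bandits by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Cohen and Li proved that the adversarial $n$-armed bandit with losses in $[-1,1]$ admits regret $10\sqrt{L\log n}+20n\log T$, where $L$ bounds the sum of the squared losses. We give a one-page proof for the same algorithm, using only first-order optimality, the inequality $\log r\le r-1$, and the minimization of one scalar quadratic. It applies to every learning rate and improves the bound to $2\sqrt{L\log n}+n\log T+2$. As complements we give short proofs of their two other upper bounds: the variation bound, without reservoir sampling and with a smaller additive term, and the bound for linear bandits on $\ell_p^n$ balls with $p\in(1,2]$.
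\end{abstract}

\section{Introduction}

This paper simplifies the proof of the sparse bandit theorem of \citet{BCL18}. The game is as follows. An adversary fixes loss vectors $\ell_1,\dots,\ell_T\in\R^n$ such that $|\ell_t\cdot a|\le1$ for all $a$ in a known compact set $\cK\subset\R^n$. In round $t$ the player draws $a_t\in\cK$ from a distribution of her choice, pays $\ell_t\cdot a_t$, and sees only this number. Her pseudo-regret is\footnote{The proofs of Theorems \ref{th:sparse} and \ref{th:ball} also allow $\ell_t$ to depend on past actions. One then replaces $\sum_t\ell_t$ by its expectation in the comparison term.}
\[
R_T=\E\sum_{t=1}^T\ell_t\cdot a_t-\min_{a\in\cK}\sum_{t=1}^T\ell_t\cdot a~.
\]
In the multi-armed bandit $\cK=\{e_1,\dots,e_n\}$, so that $\ell_t\in[-1,1]^n$. Bubeck, Cohen and Li prove three upper bounds on $R_T$, of which the first is our main subject. We do not revisit their lower bounds.

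\medskip\noindent
\textbf{Sparse losses.} \citet{KP16} asked whether signed losses with $s$ nonzero entries allow regret $\tilde O(\sqrt{sT})$. \citet[Theorem 1]{BCL18} answered this by running FTRL (Follow The Regularized Leader) with the hybrid regularizer
\begin{equation}\label{eq:hybrid}
\Phi(x)=\sum_{i=1}^n x(i)\log x(i)-\gamma\sum_{i=1}^n\log x(i)~.
\end{equation}
Their proof follows the Lagrange multiplier of the simplex through four steps, to show that every probability changes by a bounded factor in each round. It needs a learning rate $O(1/n)$. The simplest later proof we know is that of \citet[Lemma 3 and Corollary 3]{TIH23}, whose strategy also adapts to unknown sparsity. They bound the one-round error of FTRL directly, with one estimate for the entropy and another for the barrier, the second taking over when the played arm has small probability. \citet{NIKM25} sharpen the logarithmic factor using Tsallis entropy. For recent uses of entropy plus barrier with signed estimators, see \citet{QW26} and \citet{Zuo26}.

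\medskip\noindent
\textbf{Small variation.} \citet[Theorem 2]{BCL18} obtain regret $O(\sqrt{Q\log n}+n\log^2T)$ for losses of variation $Q$. They estimate the mean loss in separate exploration rounds, by the reservoir sampling of \citet{HK11}, as do \citet{NIKM25}.

\medskip\noindent
\textbf{Curved action sets.} \citet[Theorem 3]{BCL18} extend the $\tilde O(\sqrt{nT})$ bound of \citet{BCK12} from the Euclidean ball to $\ell_p^n$ balls with $p\in(1,2]$, through four lemmas on the local norms of a barrier. \citet{KRAP21} treat more general curved sets, with constants that depend on an inradius.

\medskip
Our main observation is that the two parts of \eqref{eq:hybrid} can be handled as one. In the square roots of the probabilities, both Bregman divergences dominate multiples of the same quadratic, on the whole simplex. The loss is a quadratic in these variables too, so one round of FTRL is analyzed by completing a square.

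\subsection{Main results}

Throughout $n\ge2$. As in \citet{BCL18}, the player knows $T$ and the positive bounds $L$ and $Q$ below. The strategies are defined in the later sections.

\begin{theorem}\label{th:sparse}
Let $\ell_t\in[-1,1]^n$ satisfy $\sum_{t=1}^T\|\ell_t\|_2^2\le L$. For any learning rate $\eta>0$ and any $\gamma\ge\eta$, FTRL with the regularizer \eqref{eq:hybrid} and the importance-weighted estimator satisfies
\begin{equation}\label{eq:main}
R_T\le\frac{\log n}{\eta}+\eta L+\frac{\gamma}{\eta}\,n\log T+2~.
\end{equation}
In particular $\gamma=\eta=\sqrt{\log(n)/L}$ gives $R_T\le2\sqrt{L\log n}+n\log T+2$, while the choice $\eta=\min\big(\frac15\sqrt{\log(n)/L},\frac1{15n}\big)$, $\gamma=2\eta$ gives
\begin{equation}\label{eq:BCL}
R_T\le10\sqrt{L\log n}+20n\log T~.
\end{equation}
\end{theorem}

The last assertion is Theorem 1 of \citet{BCL18}.\footnote{Their learning rate is printed with $\log T$ where we have $\log n$. We read this as a misprint, since their analysis also has a term proportional to $\eta L$, which must be $O(\sqrt{L\log n})$. Inequality \eqref{eq:main} holds for the printed rate as well.} The lemma behind it also gives their variation bound, with $n\log T$ in place of $n\log^2T$.

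\begin{theorem}\label{th:variation}
There is a multi-armed bandit strategy such that, whenever $\ell_t\in[-1,1]^n$ and $\mu=\frac1T\sum_{t=1}^T\ell_t$ satisfy $\sum_{t=1}^T\|\ell_t-\mu\|_2^2\le Q$,
\[
R_T\le\sqrt{8Q\log n}+4n\log T+2n+2~.
\]
\end{theorem}

The third result has a separate proof. Its constant is smaller than the original $2^{6/(p-1)}=2^{6(q-1)}$.

\begin{theorem}\label{th:ball}
Let $p\in(1,2]$, $q=p/(p-1)$ and $T\ge2$. On the unit ball of $\ell_p^n$ there is a strategy with
\[
R_T\le\big(4+(q-1)2^{q-2}\big)\sqrt{nT\log T}~.
\]
\end{theorem}

No outside result on regret is used in the proofs.

\subsection{Notation}

We write $\Delta=\{x\in(0,\infty)^n:\sum_ix(i)=1\}$ for the open simplex and $\E_t$ for expectation given the rounds before $t$. In the multi-armed bandit, $i_t\in[n]=\{1,\dots,n\}$ is the arm played, so that $a_t=e_{i_t}$. We set $\beta=\gamma/\eta$.

\section{Reminders on FTRL}\label{sec:reminders}

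The function $\Phi$ is strictly convex on $\Delta$ and tends to $+\infty$ at the boundary. Hence $\Phi$ plus any linear function has a unique minimizer in $\Delta$. Given loss estimators $\tilde\ell_t$, put
\[
F_t(x)=\frac{\Phi(x)}{\eta}+\sum_{s<t}\tilde\ell_s\cdot x~,\qquad V_t=\min_{x\in\Delta}F_t(x)~.
\]
The strategy of Theorem \ref{th:sparse} is
\begin{equation}\label{eq:ftrl}
x_t=\argmin_{x\in\Delta}F_t(x)~,\qquad i_t\sim x_t~,\qquad\tilde\ell_t=\frac{\ell_t(i_t)}{x_t(i_t)}\,e_{i_t}~.
\end{equation}
This estimator is unbiased: $\E_t\tilde\ell_t=\ell_t$. For any unbiased estimators and any arm $i^*$ one has the standard bound
\begin{equation}\label{eq:range}
\E V_{T+1}-V_1\le\sum_{t=1}^T\ell_t(i^*)+\frac{\log n}{\eta}+\beta n\log T+2~.
\end{equation}
Indeed, by symmetry $F_1$ is minimized at the uniform distribution $u_0$. Let $u=(1-\frac1T)e_{i^*}+\frac1Tu_0$. Since $V_{T+1}\le F_{T+1}(u)$, the left side of \eqref{eq:range} is at most $\sum_t\ell_t\cdot u+(\Phi(u)-\Phi(u_0))/\eta$. Now $\ell_t\cdot u\le\ell_t(i^*)+2/T$, and $u_0(i)/T\le u(i)\le1$ gives $\Phi(u)-\Phi(u_0)\le\log n+\gamma n\log T$.

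\section{Sparse and low-variation losses}

Section \ref{sec:intuition} describes the difficulty and compares our approach with earlier ones; it is not needed for the proofs. Theorems \ref{th:sparse} and \ref{th:variation} are proved in Sections \ref{sec:sparse} and \ref{sec:variation}.

\subsection{The obstacle, and why square roots remove it}\label{sec:intuition}

Suppose the played arm has probability $x$ and loss $c$, and the update multiplies this probability by $\rho$. The error incurred in the round is at most
\[
c(1-\rho)-\frac x\eta(\rho\log\rho-\rho+1)-\beta(\rho-1-\log\rho)~,
\]
and we want to bound it by $\eta c^2/x$. A local norm analysis replaces the last two brackets by multiples of $(\rho-1)^2$. This fails for large $\rho$, which is where a negative loss pushes, and so \citet{BCL18} first prove that the iterates move little. The route of \citet{TIH23} is to maximize over $\rho$ against each bracket separately. The two maxima involve the functions $e^{-z}-1+z$ and $z-\log(1+z)$. Each has a quadratic bound on a restricted range, and the two bounds are combined according to the size of $x/\eta$. \citet{PA22} give a quadratic lower bound for the barrier divergence that holds on the whole simplex, but they use the barrier with weight $1/\eta$, which costs a factor $\sqrt n$ in the regret.

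We follow the last two papers in bounding the error directly, but we compare both brackets with $(\sqrt\rho-1)^2$. This is valid for all $\rho>0$. It leaves a quadratic in $\sqrt\rho$ with leading coefficient $-(x/\eta+\beta+c)$: a negative loss removes at most one unit of curvature, and the barrier supplies $\beta\ge1$ units. No control of the iterates, conjugate function or case distinction is needed.

For the entropy, this comparison is the classical inequality between the Kullback--Leibler divergence and the Hellinger distance \citep[Section 2.4]{Tsy09}. Square roots of probabilities are also familiar in bandits from the INF strategy of \citet{AB09}. Our contribution is to use them for the entropy, the barrier and the loss together.

\subsection{Proof of Theorem \ref{th:sparse}}\label{sec:sparse}

\begin{lemma}\label{lem:square}
Let $F$ be $\Phi/\eta$ plus a linear function, and let $x$ minimize $F$ on $\Delta$. For all $y\in\Delta$, $i\in[n]$ and $c\ge-\beta$,
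\[
F(y)+c\,\frac{y(i)}{x(i)}\ \ge\ F(x)+c-\frac{c^2}{x(i)/\eta+\beta+c}~.
\]
\end{lemma}

\begin{proof}
Write $y(j)=r_j^2\,x(j)$ with $r_j>0$. As $x$ is an interior minimizer, $\nabla F(x)\cdot(y-x)=0$. Subtracting this from $F(y)-F(x)$ cancels the linear part and leaves
\[
F(y)-F(x)=\sum_{j=1}^n\left[\frac{x(j)}{\eta}\big(2r_j^2\log r_j-r_j^2+1\big)+\beta\big(r_j^2-1-2\log r_j\big)\right].
\]
Since $1-1/r\le\log r\le r-1$, both round brackets are at least $(r_j-1)^2$. Keeping only the term $j=i$ and writing $r_i=1+z$, we get
\[
F(y)-F(x)+c(1+z)^2\ \ge\ c+2cz+Az^2\ \ge\ c-\frac{c^2}{A}~,\qquad A=\frac{x(i)}{\eta}+\beta+c>0~.\qedhere
\]
\end{proof}

Apply the lemma with $F=F_t$, $y=x_{t+1}$, $i=i_t$ and $c=\ell_t(i_t)\ge-1\ge-\beta$. By \eqref{eq:ftrl} its left side is $V_{t+1}$, so
\[
\ell_t(i_t)\le V_{t+1}-V_t+\eta\,\frac{\ell_t(i_t)^2}{x_t(i_t)}~.
\]
The last term has expectation $\eta\|\ell_t\|_2^2$. Summing over $t$ and using \eqref{eq:range} proves \eqref{eq:main}.

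It remains to check the constants in \eqref{eq:BCL}. For that tuning, \eqref{eq:main} is at most $5.2\sqrt{L\log n}+15n\log n+2n\log T+2$, which suffices if $T\ge n$. If $T<n$ then any strategy satisfies \eqref{eq:BCL}: the first round costs at most $2\sqrt L$, and the others at most $2(T-1)\le2n\log T$ in total. \qed

\subsection{Proof of Theorem \ref{th:variation}}\label{sec:variation}

We use optimistic FTRL \citep{RS13,WL18}, which centers the estimator at a prediction $m_t$ of $\ell_t$. As in \citet{Ito21}, the prediction is learned by gradient steps on the observed losses. Here the step size is read off from Lemma \ref{lem:square}, and is an importance weight that the barrier keeps bounded.

Take $\beta=4$ and $m_1=0$. In round $t$ draw $i_t$ from $x_t=\argmin_{x\in\Delta}(F_t(x)+m_t\cdot x)$, and set
\begin{align*}
c_t&=\ell_t(i_t)-m_t(i_t)~,&\tilde\ell_t&=m_t+\frac{c_t}{x_t(i_t)}\,e_{i_t}~,\\
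w_t&=\frac{1}{x_t(i_t)/\eta+2}~,&m_{t+1}&=m_t+w_tc_t\,e_{i_t}~.
\end{align*}
The estimator is unbiased. Since $0<w_t\le1/2$, induction gives $m_t\in[-1,1]^n$, so $\beta+c_t\ge2$. Lemma \ref{lem:square} applied to $F(x)=F_t(x)+m_t\cdot x$ yields
\[
V_{t+1}\ge F_t(x_t)+m_t\cdot x_t+c_t-w_tc_t^2\ge V_t+\tilde\ell_t\cdot x_t-w_tc_t^2~.
\]
As $\E_t\,\tilde\ell_t\cdot x_t=\E_t\,\ell_t(i_t)$, summing and using \eqref{eq:range} gives
\begin{equation}\label{eq:optimistic}
R_T\le\frac{\log n}{\eta}+4n\log T+2+\E\sum_{t=1}^Tw_tc_t^2~.
\end{equation}
We bound the last sum by the usual argument for least mean squares \citep{CLW96}. Let $b_t=\ell_t(i_t)-\mu(i_t)$. Using $2b_tc_t\le b_t^2+c_t^2$ and $w_t\le1/2$,
\[
\|m_{t+1}-\mu\|_2^2-\|m_t-\mu\|_2^2=2w_tc_t(b_t-c_t)+w_t^2c_t^2\le w_tb_t^2-\tfrac12w_tc_t^2~.
\]
Sum over $t$. Since $\|m_1-\mu\|_2^2\le n$ and $w_t\le\eta/x_t(i_t)$,
\[
\E\sum_{t=1}^Tw_tc_t^2\le2n+2\eta\,\E\sum_{t=1}^T\frac{b_t^2}{x_t(i_t)}\le2n+2\eta Q~.
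\]
Insert this in \eqref{eq:optimistic} and choose $\eta=\sqrt{\log(n)/(2Q)}$. \qed

\section{Linear bandits on $\ell_p^n$ balls}

Here we prove Theorem \ref{th:ball}, so $q\ge2$ and $\|\ell_t\|_q\le1$. In place of a barrier on the ball we use an explicit potential $G$ on the cumulative losses:
\[
S(\theta)=2^q+\|\theta\|_q^q~,\qquad N=S^{1/q}~,\qquad G=N-\log N~.
\]
It is a variant of the dual potential $\|\theta\|_2-\log(1+\|\theta\|_2)$ of \citet{BCK12}, whose sampling scheme we also adapt. Since $N\ge2$ is the $\ell_q$ norm of $(2,\theta)$, the functions $N$ and $G$ are convex in $\theta$, and $\|\nabla N\|_p\le1$. On the other hand $G$ is a \emph{concave} function of $S$, because
\begin{equation}\label{eq:slope}
\frac{dG}{dS}=\frac{N-1}{qN^q}\in\Big(0,\frac{1}{qN^{q-1}}\Big]
\end{equation}
decreases for $N\ge2$. As with the polynomial potentials of \citet[Chapter 2]{CL06}, this lets us work one coordinate at a time.

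Start from $\theta_1=0$ and write $N_t=N(\theta_t)$. With probability $1-1/N_t$, play $a_t=\nabla N(\theta_t)$ and set $\tilde\ell_t=0$. Otherwise draw $a_t$ uniformly from $\{\pm e_1,\dots,\pm e_n\}$ and set $\tilde\ell_t=nN_t(\ell_t\cdot a_t)a_t$. Then let $\theta_{t+1}=\theta_t-\eta\tilde\ell_t$. By construction, for any $k\ge1$,
\begin{equation}\label{eq:moments}
\E_ta_t=\nabla G(\theta_t)~,\qquad\E_t\tilde\ell_t=\ell_t~,\qquad\E_t|\tilde\ell_t(i)|^k=(nN_t)^{k-1}|\ell_t(i)|^k~.
\end{equation}

\begin{lemma}\label{lem:ball}
Let $C=(q-1)2^{q-2}$. If $\eta n\le1$, then $\E_tG(\theta_{t+1})\le G(\theta_t)-\eta\,\E_t\,\ell_t\cdot a_t+C\eta^2n$.
\end{lemma}

We first deduce the theorem, with $\eta=\sqrt{\log(T)/(nT)}$. If $\eta n>1$ then $T<n\log T$, and the trivial bound $R_T\le2T$ suffices. Otherwise let $\Lambda=\sum_t\ell_t$, so that the best action has total loss $-\|\Lambda\|_q$. By Jensen's inequality,
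\[
\E G(\theta_{T+1})\ge G(-\eta\Lambda)\ge\eta\|\Lambda\|_q-\log(2+\eta T)~.
\]
Summing the lemma over $t$, and using $G(0)=2-\log2$, $\eta\le1$ and $T\ge2$, we obtain
\[
R_T\le\frac{2+\log(1+\eta T/2)}{\eta}+C\eta nT\le\frac{4\log T}{\eta}+C\eta nT=(4+C)\sqrt{nT\log T}~.
\]

\begin{proof}[Proof of Lemma \ref{lem:ball}]
By Taylor's formula, $|v+h|^q$ exceeds its linear approximation at $v\in\R$ by at most $\frac{qC}{2}(|v|^{q-2}h^2+|h|^q)$. Applying this to each coordinate and using \eqref{eq:moments},
\begin{multline*}
\E_tS(\theta_{t+1})-S(\theta_t)+\eta\nabla S(\theta_t)\cdot\ell_t\\
\le\frac{qC}{2}\Big(\eta^2nN_t\sum_{i=1}^n|\theta_t(i)|^{q-2}\ell_t(i)^2+\eta^q(nN_t)^{q-1}\Big)\le qC\eta^2nN_t^{q-1}~.
\end{multline*}
In the last step the sum is at most $N_t^{q-2}$ by H\"older's inequality, and $(\eta n)^{q-2}\le1$. By concavity, the increment of $G$ is at most the increment of $S$ times the slope \eqref{eq:slope} at $\theta_t$. Multiplying the display by this slope gives $\E_tG(\theta_{t+1})-G(\theta_t)+\eta\nabla G(\theta_t)\cdot\ell_t\le C\eta^2n$, which is the claim by \eqref{eq:moments}.
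\end{proof}

\begin{thebibliography}{99}

\bibitem[Audibert and Bubeck(2009)]{AB09}
J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem[Bubeck et~al.(2012)]{BCK12}
S. Bubeck, N. Cesa-Bianchi, and S. M. Kakade. Towards minimax policies for online linear optimization with bandit feedback. In \emph{COLT}, 2012.

\bibitem[Bubeck et~al.(2018)]{BCL18}
S. Bubeck, M. B. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. In \emph{ALT}, PMLR 83:111--127, 2018. arXiv:1711.01037.

\bibitem[Cesa-Bianchi et~al.(1996)]{CLW96}
N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Transactions on Neural Networks}, 7, 1996.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL06}
N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

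\bibitem[Hazan and Kale(2011)]{HK11}
E. Hazan and S. Kale. Better algorithms for benign bandits. \emph{JMLR}, 12, 2011.

\bibitem[Ito(2021)]{Ito21}
S. Ito. Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. In \emph{COLT}, 2021.

\bibitem[Kerdreux et~al.(2021)]{KRAP21}
T. Kerdreux, C. Roux, A. d'Aspremont, and S. Pokutta. Linear bandits on uniformly convex sets. arXiv:2103.05907, 2021.

\bibitem[Kwon and Perchet(2016)]{KP16}
J. Kwon and V. Perchet. Gains and losses are fundamentally different in regret minimization: the sparse case. \emph{JMLR}, 17, 2016.

\bibitem[Nguyen et~al.(2025)]{NIKM25}
Q. Nguyen, S. Ito, J. Komiyama, and N. A. Mehta. Data-dependent bounds with $T$-optimal best-of-both-worlds guarantees in multi-armed bandits using stability-penalty matching. In \emph{COLT}, 2025. arXiv:2502.08143.

\bibitem[Putta and Agrawal(2022)]{PA22}
S. R. Putta and S. Agrawal. Scale-free adversarial multi armed bandits. In \emph{ALT}, 2022. arXiv:2106.04700.

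\bibitem[Qian and Wei(2026)]{QW26}
J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.

\bibitem[Rakhlin and Sridharan(2013)]{RS13}
A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In \emph{COLT}, 2013.

\bibitem[Tsuchiya et~al.(2023)]{TIH23}
T. Tsuchiya, S. Ito, and J. Honda. Stability-penalty-adaptive follow-the-regularized-leader: sparsity, game-dependency, and best-of-both-worlds. In \emph{NeurIPS}, 2023. arXiv:2305.17301.

\bibitem[Tsybakov(2009)]{Tsy09}
A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wei and Luo(2018)]{WL18}
C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In \emph{COLT}, 2018. arXiv:1801.03265.

\bibitem[Zuo(2026)]{Zuo26}
S. Zuo. Online learning with ordered experts (via two-point feedback). arXiv:2611.07629, 2026.

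\end{thebibliography}

\end{document}
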